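# Tropical Fermat–Weber Points and the Species Tree under the Multispecies Coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical methods in phylogenomics summarize a sample of gene trees by its Fermat–Weber point and read that point as the species tree. The available justification assumes a symmetric distribution, which the multispecies coalescent does not provide. In this paper we determine when the interpretation is correct.

We show that the Fermat–Weber point is biased, but that the bias vanishes as the number $m$ of *species* grows, even with unknown and varying population sizes. For a Yule species tree with speciation rate $\beta>1$ in coalescent units, the bias is $m^{-1/\beta+o(1)}$. For the topology there is a sharp threshold at the branch length $\log\log m/\log_2 m$. Above it, the Fermat–Weber point is statistically consistent on every species tree. Below it, there are species trees on which it is positively misleading. The asymmetric tropical median behaves in the opposite way, and can fail on a branch of any length less than $\log(m-2)$.

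## Introduction

Genes sampled from the same species often have different genealogies. The multispecies coalescent [15] describes this variation, and a basic requirement on any summary of gene trees is that it recover the species tree when many genes are available. Natural summaries fail this test. The most frequent gene tree can have the wrong topology [7], and so can the greedy consensus tree [6]. The majority-rule tree loses every branch shorter than $\log(4/3)$ coalescent units [6].

The space of equidistant trees is a tropical linear space [2], so a natural summary is the Fermat–Weber point, or geometric median, for the tropical metric [11, 12]. Aliatimis, Yoshida, Boyaci and Grant [1] use this point as the centre of each class in tropical logistic regression, and interpret it as the species tree. They prove that it converges to the centre of a symmetric distribution [1, Proposition 7]. In coalescent simulations they observe that it approaches the species tree as the species depth increases, and they ask for a theoretical justification of their model. Their proposition does not cover these simulations, since the reflection of a discordant gene tree in the species tree need not be a tree.

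Later work has developed the geometry of the problem. Comăneci and Joswig [4] introduced a median for an asymmetric tropical distance, which is Pareto and co-Pareto on rooted triples and has been used for clustering [10]. Cox, Sabol, Talbut and Yoshida [5] showed that the symmetric Fermat–Weber set always meets tree space, and obtained safety radii for perturbations of the sample. We know of no earlier result that locates either median under the coalescent for general species trees.

In this paper the distance from the Fermat–Weber point to the species tree is bounded for every species tree that does not branch too quickly, and the exponent in the bound is shown to be sharp. The bound decreases with the number of species. Hence adding taxa resolves branches that no number of additional genes could resolve. The reason is that the tropical metric sees only the largest and the smallest discrepancy between two trees. Genes never coalesce more recently than their species diverged, and when there are many species the smallest discrepancy detects this boundary very precisely.

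Section 1 fixes the notation and the model. Section 2 gives the optimality condition, the coalescent estimates and the general bounds on the bias. Section 3 contains the sharp consistency threshold, the rate for Yule trees and the comparison with the asymmetric median. Section 4 is a discussion. The proofs are in Appendix A.

## 1 Tropical Geometry and Gene Trees

### 1.1 Tropical Fermat–Weber Points

Let $m\ge3$ and let $\mathcal P$ be the set of pairs from $[m]$. For $x\in\mathbb R^{\mathcal P}$, we write $\arg\max x$ and $\arg\min x$ for the sets of pairs at which the largest and smallest coordinates are attained. The tropical metric on $\mathbb R^{\mathcal P}/\mathbb R\mathbf 1$ is
$$d_{\rm tr}(x,y)=\max(x-y)-\min(x-y).$$
An equidistant tree is encoded by the ages of the most recent common ancestors of its pairs of leaves. This vector is half the usual distance vector, and it is an ultrametric. Throughout, $e$ is the base of the natural logarithm.

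**Definition 1.1 (Fermat–Weber point).** A *population Fermat–Weber point* of an integrable random vector $X$ is a minimizer of $\omega\mapsto\mathbb E\,d_{\rm tr}(X,\omega)$. A *sample Fermat–Weber point* is a minimizer of $\sum_{i=1}^n d_{\rm tr}(X^{(i)},\omega)$, where the $X^{(i)}$ are independent copies of $X$.

**Lemma 1.2.** *Population Fermat–Weber points exist. If an open set contains all of them, then almost surely it contains all sample Fermat–Weber points for all large $n$.*

Fermat–Weber points need not be unique or ultrametric, so we specify how clades are read from them.

**Definition 1.3 (Displayed set).** A point $\omega$ *displays* $D\subset[m]$, where $2\le|D|<m$, if $\omega_{ij}<\omega_{kl}$ whenever $i,j,k\in D$, $i\ne j$ and $l\notin D$.

An ultrametric displays exactly its nontrivial clades. In general, a displayed set is a clade of the single-linkage tree of $\omega$, which is the tropical projection of $\omega$ onto tree space (see [5]).

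### 1.2 Species Trees and the Coalescent

A *species tree* $S$ is a rooted binary equidistant tree on $[m]$ with positive edge lengths and an infinite edge above the root. Its leaves have age $0$, and its internal nodes $v\in V$ have ages $\tau_v$. Let $A_v$ and $A_v'$ be the leaf sets below the two children of $v$. The *block* $\mathcal P_v$ consists of the pairs with one leaf in each of these sets. The blocks partition $\mathcal P$, and $S$ is encoded by the vector $\tau$ that equals $\tau_v$ on $\mathcal P_v$. If $d_{\rm tr}(\omega,\tau)$ is less than the length of an internal edge, then $\omega$ displays the clade below that edge.

In the *multispecies coalescent*, one lineage starts at each leaf and moves up $S$ at unit speed. Any two lineages at the same point $x$ merge at rate $\rho(x)$. The piecewise continuous function $\rho$ is the inverse population size, and time is scaled so that $\rho\ge1$. The *standard model* has $\rho\equiv1$. The resulting gene tree is denoted by $X$. We define the *delays*
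$$Z=X-\tau\ge0,\qquad U_v=\max_{p\in\mathcal P_v}Z_p,\qquad M=\max Z .$$

Two standard properties are used throughout [9, 15]. The gene tree of a subset of the leaves follows the same model on the induced species tree. Given the gene tree of all other leaves, the lineage of one further leaf merges at rate $\rho$ with each lineage at its location.

**Lemma 1.4.** *Let $\omega$ be an ultrametric with the topology of $S$. If $\arg\max(X-\omega)$ meets $\mathcal P_v$, then $A_v$ and $A_v'$ each coalesce into one lineage strictly before they merge with each other. In particular, $\mathcal P_v\subseteq\arg\max(X-\omega)$.*

**Definition 1.5 (Regular model).** Let $\kappa,\lambda\ge1$. The model is *$(\kappa,\lambda)$-regular* if $1\le\rho\le\lambda$ and, for every point $x$ of $S$ and every $r\ge0$, at most $\kappa e^{\lambda r}$ internal nodes lie at or below $x$ within distance $r$.

**Example 1.6.** If all internal edges have length at least $f$, where $f\le\log2$, then at most $2^{r/f+1}$ internal nodes lie within distance $r$ below any point. The standard model is then $(2,(\log 2)/f)$-regular. Regularity also allows arbitrarily short edges, which is needed for Yule trees.

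## 2 Method

### 2.1 Optimality Condition

At a Fermat–Weber point, each set of coordinates carries the maximum as often as it carries the minimum, up to ties. The next lemma is a one-sided form of the gradient condition in [1, Proposition 8], and an analogue of [4, Theorem 15].

**Lemma 2.1.** *Let $\omega$ be a Fermat–Weber point of any integrable law, possibly an empirical one. For every $E\subseteq\mathcal P$,*
$$\mathbb P\big(\arg\max(X-\omega)\subseteq E\big)\le\mathbb P\big(\arg\min(X-\omega)\cap E\ne\emptyset\big).$$
*The same holds with $\arg\max$ and $\arg\min$ exchanged.*

### 2.2 Extreme Delays

To apply Lemma 2.1 we need to know where the smallest and largest delays occur. The delays are strongly dependent, and the estimates must hold for arbitrary sets of nodes.

**Proposition 2.2.** *In a $(\kappa,\lambda)$-regular model the following hold.*

*(i) If $E\subseteq\mathcal P$ meets $k$ blocks and $0<s\le1/\lambda$, then*
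$$\mathbb P(Z_p>s\text{ for all }p\in E)\le\exp\big(-ks/(3\kappa)\big).$$

*(ii) For $z>0$,*
$$\mathbb P(M\le z)\le\exp\Big(-\frac{me^{-\lambda z}}{8\kappa(1+\lambda z)}\Big).$$

*(iii) For $B\subseteq V$ and $z\ge2$,*
$$\mathbb P(U_v\le z\text{ for all }v\in B)\ge\exp\big(-45|B|e^{-z}\big).$$

*(iv) For every $v\in V$,*
$$\mathbb P(U_v=M)\ge e^{-\Lambda},\qquad\text{where }\Lambda=10^4\kappa^4\lambda^3\log m .$$

### 2.3 Bias of the Fermat–Weber Point

**Theorem 2.3 (Vanishing bias).** *Consider a $(\kappa,\lambda)$-regular model, and put*
$$\Gamma=10^6(\kappa\lambda\log m)^5,\qquad\varepsilon=(\Gamma/m)^{1/\lambda}.$$
*If $540\kappa\lambda\varepsilon\le1$, then every population Fermat–Weber point $\omega$ satisfies*
$$d_{\rm tr}(\omega,\tau)\le540\,\kappa\,\varepsilon\log(\Gamma/\varepsilon).\tag{1}$$
*If moreover $n\ge e^{5\Lambda}$, then with probability at least $1-\exp(-ne^{-4\Lambda})$ every sample Fermat–Weber point satisfies (1).*

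For fixed $\kappa$ and $\lambda$, the bound is $m^{-1/\lambda+o(1)}$ and the sample size is polynomial in $m$. All divergence times are then recovered, up to the common shift that the tropical metric ignores.

The proof follows the sublevel sets of $\tau-\omega$. A sublevel set that meets $k$ blocks often contains the minimum, by part (i) of Proposition 2.2. By Lemma 2.1 it must contain the maximum equally often. Parts (ii) and (iii) show that this is possible only if a slightly higher sublevel set meets $3k$ blocks. Part (iv) limits the number of times this step can be repeated.

There is also a lower bound in terms of the species depth.

**Proposition 2.4.** *For each $\ell>0$ there is $c_\ell>0$ with the following property. Consider a standard $(\kappa,\lambda)$-regular model with $6\kappa\lambda\log m\le m$. Suppose that the root has age $R$ and that both edges below it have length at least $\ell$. Then every population Fermat–Weber point satisfies*
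$$d_{\rm tr}(\omega,\tau)\ge c_\ell\,e^{-R}-\frac{12\kappa\log m}{m}.$$

A balanced tree with internal edges of length $f$ can have $R\le f(\log_2m+1)$. So for fixed $f<\log2$, the worst-case bias in the standard model, over trees with internal edges of length at least $f$, is exactly $m^{-f/\log2+o(1)}$.

## 3 Results

### 3.1 Toy Example

Consider the standard model on the tree $((1,2),3)$ with internal edge $f$, and suppose that a population Fermat–Weber point $\omega$ displays $\{1,2\}$. The gene tree is discordant with probability $\frac23e^{-f}$. In that case the pair $\{1,2\}$ is the unique maximizer of $X-\omega$, and so it is not a minimizer. Lemma 2.1 gives $\frac23e^{-f}\le1-\frac23e^{-f}$, that is, $f\ge\log(4/3)$.

Thus on three species the Fermat–Weber point does no better than majority rule. Majority rule keeps this limitation for every $m$, because a clade is no more probable than any rooted triple it implies. The next theorem shows that the Fermat–Weber point escapes it.

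### 3.2 Consistency Threshold

**Theorem 3.1 (Sharp threshold).** *Let*
$$f_m=\frac{\log\log m}{\log_2m}.$$
*For every $\gamma\in(0,1)$ and all sufficiently large $m$, the following hold in the standard model.*

*(i) Let $S$ be any species tree on $[m]$ whose internal edges have length at least $(1+\gamma)f_m$. Every population Fermat–Weber point is an ultrametric with the topology of $S$. Almost surely, for all large $n$, every sample Fermat–Weber point displays all nontrivial clades of $S$.*

*(ii) There are a species tree on $[m]$ whose internal edges have length at least $(1-\gamma)f_m$, and a set $D$ that is not one of its clades, such that every population Fermat–Weber point displays $D$. Almost surely, for all large $n$, every sample Fermat–Weber point displays $D$.*

In particular, for any fixed lower bound on the branch lengths, inconsistency can occur for only finitely many values of $m$. In part (ii), two large clades are drawn together, and a single species that is sister to one of them is placed outside both.

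### 3.3 Yule Model

The simulations in [1] use Yule species trees. Such a tree starts from a root with two lineages, each lineage splits at rate $\beta$, and the process is stopped just before there are $m+1$ lineages.

**Corollary 3.2.** *Let $S$ be a Yule tree with fixed rate $\beta$, and let $\rho$ take values in a fixed interval $[1,\bar\rho]$. Put $\lambda=\max(\beta,\bar\rho)$. With probability tending to one as $m\to\infty$, every population Fermat–Weber point satisfies*
$$d_{\rm tr}(\omega,\tau)\le m^{-1/\lambda}(\log m)^{13}$$
*and displays all but a fraction $m^{-1/\lambda+o(1)}$ of the clades of $S$. In the standard model with $\beta>1$,*
$$d_{\rm tr}(\omega,\tau)=m^{-1/\beta+o_p(1)}=e^{-(1+o_p(1))R},$$
*where $R$ is the age of the root.*

The age $R$ is the ratio of species depth to population size. This is the parameter varied in [1], where the error of the Fermat–Weber point was observed to decrease with it.

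**Remark 1.** The two-species classifier of [1] uses the score $d_{\rm tr}(x,\omega_0)-d_{\rm tr}(x,\omega_1)$ with Fermat–Weber centres. By the triangle inequality, this differs from the score based on the true species trees by at most the sum of the two bounds (1), uniformly in $x$.

**Remark 2.** The Euclidean mean has no analogue of Theorem 2.3. Two cherries below long edges with $\rho=1$ and $\rho=2$ have mean delays close to $1$ and $1/2$. Hence $d_{\rm tr}(\mathbb EX,\tau)$ stays bounded away from zero however many species are added.

### 3.4 Asymmetric Distance

The *tropical median* of [4] is defined as in Definition 1.1, with $d_{\rm tr}(X,\omega)$ replaced by
$$\sum_{p}(\omega_p-X_p)+|\mathcal P|\max(X-\omega).$$
For this median, additional species can be harmful.

**Proposition 3.3.** *In the standard model with $m\ge4$, suppose that one child of the root is a cherry, joined to the root by an edge of length $f<\log(m-2)$. Then no ultrametric with the topology of $S$ is a population tropical median. Almost surely, for all large $n$, none is a sample tropical median.*

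The branch length that guarantees consistency is therefore at least $\log(m-2)$ for the asymmetric distance, whereas it tends to zero for the symmetric one.

## 4 Discussion

The interpretation of the tropical Fermat–Weber point as the species tree is valid when there are many species, and it can fail badly otherwise. Theorem 3.1 locates the boundary between the two regimes. Proposition 3.3 gives a statistical reason to prefer the symmetric metric used in [1].

These results concern the centre on which tropical learning methods rely. They do not say that it is the best estimator of the species tree: estimators based on minimum or average coalescence times recover the topology with no condition on branch lengths [13, 14]. Our constants and sample sizes are far from optimized, so the theorems give no numerical guarantee for data sets of present size. We have also assumed that gene trees are observed without error. Since the argument uses the hard boundary $X\ge\tau$, the effect of gene tree estimation error is a natural next question.

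## A Proofs

**Proof of Lemma 1.2.** Let $F$ be the population objective, and let $F_n$ be the sample objective divided by $n$. Both are 1-Lipschitz and tend to infinity with $d_{\rm tr}(\omega,0)$, so minimizers exist. By the strong law on a countable dense set, $F_n\to F$ locally uniformly, almost surely. A minimizer $\omega$ of $F_n$ satisfies $d_{\rm tr}(\omega,0)\le F_n(\omega)+F_n(0)\le2F_n(0)$. So the sample minimizers stay bounded, and all their limit points minimize $F$. ∎

**Proof of Lemma 1.4.** By the ultrametric inequality, $T_v=\max_{p\in\mathcal P_v}X_p$ is the age at which the whole clade of $v$ has coalesced. Write $\omega_v$ for the value of $\omega$ on $\mathcal P_v$. If $w$ is an internal child of $v$, then $T_w-\omega_w\le T_v-\omega_v$ and $\omega_w<\omega_v$. Hence $T_w<T_v$. It follows that $X_p=T_v$ for all $p\in\mathcal P_v$. ∎

**Proof of Lemma 2.1.** The right derivative of $t\mapsto d_{\rm tr}(X,\omega+t\mathbf 1_E)$ at $0$ is
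$$\mathbb I\{\arg\min(X-\omega)\cap E\ne\emptyset\}-\mathbb I\{\arg\max(X-\omega)\subseteq E\}.$$
Its expectation is nonnegative by optimality and bounded convergence. The second statement follows by applying the first to $\mathcal P\setminus E$. ∎

**Prerequisites for the proof of Proposition 2.2.** The following bounds for Kingman's coalescent are standard.

**Lemma A.1.** *Let $N_t\ge1$ be the number of lineages in a finite group in which each pair merges at rate at least $1$, possibly depending on the past. Then*

*(a) $\mathbb EN_t\le1+2/t$;*

*(b) $\mathbb P(N_t\ge2)\le3e^{-t}$;*

*(c) $\mathbb E(N_t-1)\le6e^{1-t}$ for $t\ge1$;*

*(d) $\mathbb P(N_t>k)\le2^{-\lfloor kt/4\rfloor}$ for integers $k\ge1$.*

*Proof.* By stochastic domination we may assume that $N$ jumps from $k$ to $k-1$ at rate exactly $\binom k2$. The function $g(t)=\mathbb EN_t-1$ satisfies $g'\le-g^2/2$ by Jensen's inequality, which gives (a). For $\phi(k)=(k-1)/(k+1)$ we have $\binom k2(\phi(k-1)-\phi(k))=-\phi(k)$. Thus $\mathbb E\phi(N_t)\le e^{-t}$, which gives (b). For (c), apply (b) at time $t-1$ and then (a) for one unit of time. By (a), an interval of length $4/k$ leaves more than $k$ lineages with probability at most $1/2$. Iterating gives (d). ∎

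**Theorem A.2** (Janson's inequality [8, Theorem 2.14]). *Retain the elements of a finite set independently. Let $G_i$ be the event that all elements of a given subset $I_i$ are retained. Put $\mu=\sum_i\mathbb P(G_i)$ and $\Delta=\sum\mathbb P(G_i\cap G_j)$, where the second sum is over ordered pairs with $I_i\cap I_j\ne\emptyset$, including $i=j$. Then no $G_i$ occurs with probability at most $\exp(-\mu^2/(2\Delta))$.*

**Proof of Proposition 2.2.** Let $I_v(r)$ be the path of length $r$ going up from $v$ in $S$.

*Part (i).* Consider the $k$ nodes whose blocks meet $E$. Select a youngest one, $v$, delete every node $w$ for which $I_w(s)$ meets $I_v(s)$, and repeat. Each deleted $w$ has $\tau_w\ge\tau_v$, so it lies at or below the top of $I_v(s)$ within distance $s$. At most $\kappa e^{\lambda s}\le3\kappa$ nodes are deleted in each round. We obtain at least $k/(3\kappa)$ nodes with disjoint paths.

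Choose a pair in $E\cap\mathcal P_v$ for each selected $v$. At any age, the pairs whose paths pass through that age are at different points of $S$, so their coalescence rates add. The probability that none of them coalesces on its own path is therefore at most $\exp(-ks/(3\kappa))$.

*Part (ii).* We compare the coalescent with a percolation on $S$. Process the nodes from youngest to oldest. At $v$, consider the pairs within its clade that have not coalesced by age $\tau_v$. These include all of $\mathcal P_v$. Choose one of them, $p(v)$, with the smallest $\tau_p$. Run the coalescent on the edge above $v$, and place a mark where $p(v)$ coalesces, if this happens on that edge.

Whatever has happened on the edges processed earlier, the mark has hazard $\rho\le\lambda$. So the marks can be coupled to lie in a Poisson process $\Pi$ of intensity $\lambda$ on $S$.

Suppose that $I_v(z)$ contains no point of $\Pi$. By induction along the path, every node $w$ on it has $\tau_{p(w)}\le\tau_v$. The last of these pairs has not coalesced at age $\tau_v+z$, so $M>z$.

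Cut the union of the paths at all nodes and endpoints, and retain a segment if it contains no point of $\Pi$. We apply Theorem A.2 with $\mu=(m-1)e^{-\lambda z}$. Fix $v$, and consider the nodes $w$ with $\tau_w\ge\tau_v$ whose paths overlap $I_v(z)$. Let $d_w\le z$ be the distance from $v$ to the first common point. The union of the two paths has length $z+d_w$. By regularity, at most $\kappa e^{\lambda r}$ of these nodes have $d_w\le r$. Hence
$$\sum_we^{-\lambda d_w}\le\int_0^\infty\lambda e^{-\lambda r}\,\kappa e^{\lambda\min(r,z)}\,dr=\kappa(1+\lambda z).$$
Thus $\Delta\le2\mu\kappa(1+\lambda z)$, and (ii) follows because $m-1\ge m/2$.

*Part (iii).* We use a change of measure that speeds up only the clades that are late. Define a law $\mathbb Q$ as follows. For each $v\in B$, inspect the clade of $v$ at age $\tau_v+z-1$. If it has $N$ lineages, choose one of its leaves from each, say $i_1,\dots,i_N$, by a fixed rule. Tag the $N-1$ pairs $\{i_1,i_j\}$ with the deadline $\tau_v+z$. At age $t$, two lineages at the same point merge at rate
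$$\tilde\rho=\max\Big(\rho,\ \max\frac1{\text{deadline}-t}\Big),$$
where the inner maximum is over the tagged pairs with one leaf in each lineage.

For a tag $a$, let $r_a\le1$ be the time left until its deadline when its pair coalesces. Given the past at the time of tagging,
$$\mathbb Q(r_a\le y)\le\exp\Big(-\int_y^1\frac{dx}x\Big)=y\qquad(0<y\le1).$$
So every deadline is met $\mathbb Q$-almost surely, and $\log(1/r_a)$ has conditional mean at most $1$. By Lemma A.1(c), the expected number of tags under $\mathbb Q$ is at most $6e^{2-z}|B|\le45|B|e^{-z}$.

Since $\tilde\rho\ge\rho\ge1$, the ratio of the densities of the gene tree satisfies
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{\text{mergers}}\frac{\tilde\rho}{\rho}\cdot\exp\Big(-\int\sum(\tilde\rho-\rho)\,dt\Big)\le\prod_a\frac1{r_a},$$
where the sum is over pairs of lineages at the same point. The event in (iii) has $\mathbb Q$-probability one. By Jensen's inequality, its $\mathbb P$-probability is at least
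$$\mathbb E_{\mathbb Q}\prod_ar_a\ge\exp\Big(-\mathbb E_{\mathbb Q}\sum_a\log(1/r_a)\Big)\ge\exp(-45|B|e^{-z}).$$

*Part (iv).* We first show that the expected number of lineages at any point $x$ is at most $\nu=36\kappa^2\lambda$. Extend the pendant edges below age $0$ if necessary. At most $3\kappa$ nodes lie within distance $1/\lambda$ below $x$. So this range of ages contains an interval of length $1/(4\kappa\lambda)$ whose interior is free of these nodes, and at most $4\kappa$ edges below $x$ cross it. By Lemma A.1(a), each of them carries at most $1+8\kappa\lambda\le9\kappa\lambda$ lineages in expectation at the top of the interval. This gives the bound $\nu$.

Let $A=A_v$, $\bar A=[m]\setminus A$, $L=\log(6m)$ and $t=\tau_v+L$. Let $G$ be the event that $Z_p\le L$ for all pairs within $A$ and all pairs within $\bar A$. Let $\mathbb P'$ be the law under which the gene trees of $A$ and $\bar A$ evolve independently. The two induced species trees have $m-2$ internal nodes in total, so Lemma A.1(b) gives $\mathbb P'(G)\ge1-3me^{-L}=1/2$.

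Put $J=\int_{\tau_v}^t\rho\,N_AN_{\bar A}\,ds$, where $N_A$ and $N_{\bar A}$ count the lineages of the two groups at the point of age $s$ above $v$. By independence, $\mathbb E'J\le\lambda L\nu^2$. The part of $G$ concerning $A$ is decided by age $t$, and the gene tree of $\bar A$ has the same transition rates under both laws. Hence, by Jensen's inequality given $G$,
$$\mathbb P(G\text{, and no merger between }A\text{ and }\bar A\text{ by age }t)=\mathbb E'\big[\mathbb I_G\,e^{-J}\big]\ge\tfrac12e^{-2\lambda L\nu^2}\ge e^{-\Lambda}.$$
The last step uses $L\le3\log m$.

On this event, both $A_v$ and $A_v'$ have coalesced by age $t$, so $X$ has a constant value $T>t$ on $\mathcal P_v$. Thus $U_v>L$. It remains to consider pairs $\{a,j\}$ with $a\in A$ and $j$ outside the clade of $v$. For $b\in A_v'$ we have $X_{aj}\le\max(T,X_{bj})$ and $\tau_{aj}=\tau_{bj}>\tau_v$. So $Z_{aj}\le\max(U_v,L)=U_v$, and $U_v=M$. ∎

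**Proof of Theorem 2.3.** Put
$$z=\log(1/\varepsilon),\qquad s=540\kappa\varepsilon,\qquad\delta=\varepsilon e^{-\Lambda}.$$
The hypothesis gives $z\ge2$ and $s\le1/\lambda$. Since $\varepsilon\ge1/m$, we have $\delta\ge e^{-2\Lambda}$. Also $me^{-\lambda z}=\Gamma\ge32\kappa\Lambda\log m$ and $1+\lambda z\le2\log m$. Proposition 2.2(ii) therefore gives
$$\mathbb P(M\le z)\le e^{-2\Lambda}\le\delta.\tag{2}$$

Consider the events $\{\arg\max Z\cap E\ne\emptyset\}$ and $\{Z_p>s\text{ for all }p\in E\}$, for all $E\subseteq\mathcal P$. By Hoeffding's inequality, their empirical frequencies are all within $\delta$ of their probabilities, except with probability at most $\exp(m^2-2ne^{-4\Lambda})$. For $n\ge e^{5\Lambda}$ this is at most $\exp(-ne^{-4\Lambda})$. Let $\omega$ be either a population Fermat–Weber point, or a sample Fermat–Weber point of a sample with this property.

Set $u=\tau-\omega$, so that $X-\omega=Z+u$. For $j\ge0$ let $\theta_j=\min u+js$. Let $B_j$ be the set of nodes whose blocks contain a pair with $u_p\le\theta_j$, and put $x_j=45\varepsilon|B_j|\ge45\varepsilon$.

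Suppose that $\theta_{j+1}<\max u$, and let $E=\{p:u_p>\theta_{j+1}\}$, which is nonempty. If $\arg\max Z$ meets $E$, then $\arg\max(Z+u)\subseteq E$. If $\arg\min(Z+u)$ meets $E$, then $\min(Z+u)>\theta_{j+1}$, so $Z_p>s$ whenever $u_p\le\theta_j$. Lemma 2.1 and Proposition 2.2(i) give
$$\mathbb P(\arg\max Z\cap E\ne\emptyset)\le e^{-4x_j}+2\delta.\tag{3}$$

We bound the left side from below in two ways. By Lemma 1.4 with the ultrametric $\tau$, and Proposition 2.2(iv), it is at least $e^{-\Lambda}$. As $2\delta\le e^{-\Lambda}/2$, this gives
$$e^{-\Lambda}\le2e^{-4x_j}.\tag{4}$$
Next, every block indexed outside $B_{j+1}$ is contained in $E$. So the event in (3) occurs whenever $\max_{v\in B_{j+1}}U_v\le z<M$. By Proposition 2.2(iii) and (2), its probability is at least $e^{-x_{j+1}}-\delta$. Combining this with (3) and (4),
$$e^{-x_{j+1}}\le e^{-4x_j}+3\delta\le(1+6\varepsilon)e^{-4x_j}\le e^{-3x_j}.$$
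Thus $x_{j+1}\ge3x_j$.

If $\theta_1\ge\max u$, then $d_{\rm tr}(\omega,\tau)\le s$ and (1) holds. Otherwise let $j$ be the largest index with $\theta_{j+1}<\max u$. Then $45\varepsilon\,3^j\le x_j\le\Lambda$ by (4), so $j+2\le\log(\Lambda/\varepsilon)$. Hence
$$d_{\rm tr}(\omega,\tau)\le(j+2)s\le s\log(\Gamma/\varepsilon).\qquad∎$$

**Proof of Proposition 2.4.** Let $\eta=d_{\rm tr}(\omega,\tau)$. We take $c_\ell\le1$, so we may assume that $\eta\le1$. Let $E$ be the block of the root. The numbers $k_1,k_2$ of lineages entering the root from its two edges are independent, and their means are at most $\nu=1+2/\ell$.

With probability at least $1/4$, both numbers are at most $2\nu$. So with probability at least some $c_\ell'>0$, each side coalesces completely before the two sides merge. Given this, the last two lineages spend more than $R+1$ time units together above the root with probability $e^{-R-1}$. In that case the delays in $E$ exceed all other delays by more than $1$, so $\arg\max(X-\omega)\subseteq E$.

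If $\arg\min(X-\omega)$ meets $E$, then $\min_{p\in E}Z_p\le\min Z+\eta$. Put $s=6\kappa(\log m)/m$. Proposition 2.2(i) gives $\mathbb P(\min Z>s)\le1/m\le s$. The first merger between the two sides has hazard at most $k_1k_2$, so $\mathbb P(\min_{p\in E}Z_p\le s+\eta)\le\nu^2(s+\eta)$. Lemma 2.1 now yields $c_\ell'e^{-R-1}\le\nu^2(2s+\eta)$, which is the claim. ∎

**Proof of Theorem 3.1(i).** Let $f=(1+\gamma)f_m$. By Example 1.6, we may take $\kappa=2$ and $\lambda=\log m/((1+\gamma)\log\log m)$. Then $\log\Gamma=O(\log\log m)$ and $\Gamma^{1/\lambda}\to1$, so $\varepsilon\sim(\log m)^{-1-\gamma}$ and $\lambda\varepsilon\to0$. Theorem 2.3 gives
$$d_{\rm tr}(\omega,\tau)=O\big((\log m)^{-1-\gamma}\log\log m\big),$$
which is less than $f$ for large $m$. So $\omega$ displays every nontrivial clade. This is an open condition, and the statement about samples follows from Lemma 1.2.

It remains to show that $\omega$ is an ultrametric. Let $\omega'$ be obtained by replacing $\omega$ on each block by its minimum on that block. Then $d_{\rm tr}(\omega',\tau)<f$, so $\omega'$ is an ultrametric with the topology of $S$. By Lemma 1.4, $\max(X-\omega')=\max(X-\omega)$. Also $\min(X-\omega')\ge\min(X-\omega)$.

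Suppose that $\omega$ is not constant on some block $\mathcal P_v$. With positive probability, $Z$ is constant on every block, close to $0$ on $\mathcal P_v$, and just below $f$ on all other blocks. The inequality between the minima is then strict. So $\omega'$ has a smaller objective than $\omega$, which is a contradiction. Hence $\omega=\omega'$. ∎

**Proof of Theorem 3.1(ii).** Throughout, $m$ is large. Put
$$h=\log\log m,\qquad f=(1-\gamma)f_m=e^{-h+o(h)},\qquad\ell=h^{-2},\qquad d=\lfloor\log_2(m-1)\rfloor.$$

*The tree.* Let $D=[m-1]$, and let $S_D$ be a binary tree on $D$ in which every leaf has depth $d$ or $d+1$, counted in edges. Give every cherry the age $f$. Give every other internal node of depth $j\ge1$ the age $(d+1-j)f$, and give the root the age
$$R=df+\ell\le(1-\gamma)h+\ell.$$
Form $S$ by attaching the leaf $m$ at age $R-f$ to one of the two edges below the root. All internal edges have length at least $f$, and $D$ is not a clade of $S$. The models on $S$ and on $S_D$ are both $(2,(\log2)/f)$-regular.

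Let $\omega$ be a population Fermat–Weber point, and put $u=\tau-\omega$ and $W=\min(Z+u)$. The mean height of Kingman's coalescent is at most $2$. So by the triangle inequality and optimality,
$$\max u-\min u\le2\,\mathbb E\,d_{\rm tr}(X,\tau)\le2(R+2)\le3h.\tag{5}$$

*Step 1: the lineage of $m$ often stays alone.* Let $G$ be the event that at most $2h^5$ lineages of $D$ remain at age $R-f$. Applying Lemma A.1(d) on the two root edges of $S_D$ gives $\mathbb P(G^c)\le e^{-h^2}$. Let $T$ be the age at which $D$ has coalesced, and let $T^*$ be the age of the first merger involving $m$.

Let $G'\subseteq G$ be determined by the gene tree of $D$ up to age $R+f$. We claim that for $y\ge0$,
$$\mathbb P\big(G',\ T^*>\max(T,R+f)+y\big)\ge h^{-11}e^{-y}\,\mathbb P(G').\tag{6}$$
Given $G'$, the lineage of $m$ is alone until age $R+f$ with probability at least $e^{-4fh^5}\ge1/2$. If $k\le2h^5$ other lineages then remain, they all coalesce without it with probability
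$$\prod_{i=2}^k\binom i2\Big/\binom{i+1}2=\frac2{k(k+1)}\ge k^{-2}.$$
The last merger then takes longer than $y$ with probability $e^{-y}$. This proves (6).

*Step 2: no small set of nodes carries the largest delay within $D$.* In this step we use only the model on $S_D$. Call a node *maximal* if its block attains the largest delay in that model. We claim that there is an absolute constant $c>0$ such that, for every internal node $v$ and every $k\ge1$,
$$\mathbb P(v\text{ is maximal, and at most }k\text{ nodes are maximal})\le ke^{-ch^2}.\tag{7}$$

Let $j_0=\lceil h^2\rceil$, and suppose first that $v$ has depth less than $j_0$. Choose $K=2^r$ with $h^2/32<K\le h^2/16$. For each child of $v$, take one leaf below each of its $K$ descendants $r$ levels down. This is possible because $j_0+r<d-2$. These $K$ lineages cannot merge before age $\tau_v-\ell-rf\ge\tau_v-2\ell$. So the number of their mergers by age $\tau_v$ is dominated by a Poisson variable with mean $K^2\ell\le K/16$. It is at least $K/2$ with probability at most $(e/8)^{K/2}\le2^{-K/2}$.

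Thus, except with probability $2\cdot2^{-K/2}$, the numbers $k_1,k_2$ of lineages entering $v$ from its two sides are both at least $K/2$. If $v$ is maximal, then by Lemma 1.4 the last merger among these lineages joins exactly the two sides. By exchangeability, this has conditional probability at most $2/\binom{k_1+k_2}{k_1}\le2\cdot2^{-K/2}$. This proves (7) in the first case.

Now suppose that $v$ has depth at least $j_0$, and let $N=2^{j_0}$. Choose cherries $c_1,\dots,c_N$, viewed as pairs, one below each node of depth $j_0$, with $c_1$ at or below $v$. The automorphisms of the species tree induced on these leaves act transitively on the cherries. Hence the following event has probability at most $k/N$: the first entry of $(X_{c_1},\dots,X_{c_N})$ is largest, and at most $k$ entries are largest.

Fix $p\in\mathcal P_v$. Since $\tau_v\ge f$, Lemma 1.4 shows that the event in (7) implies the same property for $(X_p,X_{c_2},\dots,X_{c_N})$. This vector has the law of $(X_{c_1},\dots,X_{c_N})$ given $X_{c_1}>\tau_v$. Indeed, in both cases two lineages leave $v$, and the other cherries lie outside its clade. The conditioning event has probability at least $e^{-R}$. So the probability in (7) is at most $ke^R/N$, and (7) is proved.

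Summing (7) over $v\in B$ gives, for every set $B$ of nodes,
$$\mathbb P(\text{all maximal nodes lie in }B)\le|B|^2e^{-ch^2}.\tag{8}$$

*Step 3: the point $\omega$ is accurate within $D$.* Add a constant to $\omega$ so that $\min_{p\subset D}u_p=-2f$, and let $p_0\subset D$ attain this minimum. Let $E=\{p\subset D:u_p\le-f\}$, and let $B$ be the set of nodes of $S_D$ whose blocks meet $E$.

Suppose that $Z_{p_0}\le f$ and $T^*>R+4h$. Then $W\le-f$, while (5) shows that $Z_p+u_p>0$ for all $p\ni m$. So $\arg\min(Z+u)\subseteq E$. Apply (6) with $y=4h$ and $G'=G\cap\{Z_{p_0}\le f\}$, for which $\mathbb P(G')\ge f/4$. By Lemma 2.1,
$$\mathbb P\big(\arg\max(Z+u)\cap E\ne\emptyset\big)\ge h^{-11}e^{-4h}f/4\ge e^{-6h}.$$

If $p\in E$ maximizes $Z+u$, then $Z_q<Z_p$ for every pair $q\subset D$ outside $E$. So all maximal nodes lie in $B$. By (8), $|B|\ge e^{ch^2/3}$. Proposition 2.2(i), applied on $S_D$ with $s=f$, now gives
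$$\mathbb P(W>0)\le e^{-f|B|/6}\le\exp\big(-e^{ch^2/4}\big).\tag{9}$$

Suppose that $E_+=\{p\in\mathcal P:u_p>0\}$ were nonempty. Then Lemma 1.4, Proposition 2.2(iv) and Lemma 2.1 would give
$$e^{-\Lambda}\le\mathbb P\big(\arg\max(Z+u)\subseteq E_+\big)\le\mathbb P(W>0).$$
This contradicts (9), because $\Lambda=e^{4h+o(h)}$. Hence $u\le0$, and
$$0\le\omega_p\le R+2f\qquad\text{for all }p\subset D.\tag{10}$$

*Step 4: the leaf $m$ is placed outside $D$.* Suppose that $E^*=\{p\ni m:\omega_p\le R+3f\}$ is nonempty. If $T^*>T+R+3f$, then $X_p=T^*$ for all $p\ni m$, and (10) shows that $\arg\max(X-\omega)\subseteq E^*$. By (6) with $G'=G$,
$$\mathbb P\big(\arg\max(X-\omega)\subseteq E^*\big)\ge\tfrac12h^{-11}e^{-R-3f}\ge e^{-(1-\gamma)h-o(h)}.$$

If $\arg\min(X-\omega)$ meets $E^*$, then either $W>0$ or $T^*\le R+3f$. The lineage of $m$ cannot merge before age $R-f$, and on $G$ it merges at rate at most $2h^5$ afterwards. So
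$$\mathbb P\big(\arg\min(X-\omega)\cap E^*\ne\emptyset\big)\le\mathbb P(W>0)+\mathbb P(G^c)+8fh^5\le e^{-h+o(h)}.$$

The last two displays contradict Lemma 2.1. Therefore $\omega_p>R+3f$ for all $p\ni m$, and by (10) the point $\omega$ displays $D$. The statement about samples follows from Lemma 1.2. ∎

**Proof of Corollary 3.2.** Continue the Yule process for all time. Each of the $2(m-1)$ lineages born at the nodes of $S$ starts a Yule process $Y(r)$. The process $e^{-\beta r}Y(r)$ is a uniformly integrable martingale whose limit is exponential with mean $1$ [3]. Doob's inequality applied to $\exp(\frac12e^{-\beta r}Y(r))$ gives
$$\mathbb P\Big(\sup_re^{-\beta r}Y(r)>4\log m\Big)\le2m^{-2}.$$
The number of internal nodes within distance $r$ below a node is less than the sum of its two values of $Y(r)$. It suffices to check Definition 1.5 at nodes. So the model is $(8\log m,\lambda)$-regular with probability at least $1-4/m$. Then $\Gamma=O((\log m)^{10})$, and the bound (1) is $\eta=O(m^{-1/\lambda}(\log m)^{12})$.

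Each of the $2(m-1)$ lineages has an exponential lifetime with rate $\beta$. So the expected number of internal edges of length at most $\eta$ is at most $2m\beta\eta$. Markov's inequality gives the statement about clades.

Finally, $R$ is a sum of independent exponential variables with rates $2\beta,\dots,m\beta$. Hence $R=\beta^{-1}\log m+O_p(1)$. Both root edges are at least as long as the first of these variables, whose law does not depend on $m$. For $\beta>1$, Proposition 2.4 therefore gives the matching lower bound. ∎

**Proof of Proposition 3.3.** Differentiating the objective in the directions $\pm\mathbf 1_E$ shows that a tropical median $\omega$ of any integrable law satisfies
$$\mathbb P\big(\arg\max(X-\omega)\subseteq E\big)\le\frac{|E|}{|\mathcal P|}\le\mathbb P\big(\arg\max(X-\omega)\cap E\ne\emptyset\big).\tag{11}$$

Let $q=\{a,b\}$ be the cherry, let $D=[m]\setminus q$, and let $E$ be the block of the root, so that $|E|=2(m-2)$. Let $\omega$ be any ultrametric with the topology of $S$, and let $w$ be its value on $E$. Put $T=\max_{i\in D}X_{ai}$. Let $G$ be the event that $T-w\ge X_p-\omega_p$ for all $p\subset D$. This event depends only on the gene tree of $D\cup\{a\}$. By Lemma 1.4, it occurs whenever $\arg\max(X-\omega)$ meets $E$. On $G$ we have $X_p<T$ for all $p\subset D$, so $a$ first merges with $D$ at age $T$.

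Condition on a gene tree of $D\cup\{a\}$ in $G$, and add the lineage of $b$. It reaches the root of $S$ without merging with probability $e^{-f}$. From then until age $T$, it can merge with at least one lineage of $D$ as well as with that of $a$. So it joins $a$ before age $T$ with conditional probability at most $1/2$. Otherwise $X_q=\max X\ge T$. Since $\omega_q<w$, the pair $q$ is then the unique maximizer of $X-\omega$. Therefore
$$\mathbb P\big(\arg\max(X-\omega)=\{q\}\big)\ge\tfrac12e^{-f}\,\mathbb P\big(\arg\max(X-\omega)\cap E\ne\emptyset\big).\tag{12}$$
If $\omega$ were a population median, then (11) and (12) would give $1\ge(m-2)e^{-f}$, which is false.

As $\omega$ varies, the events in (12) are translates of two fixed Boolean combinations of half-spaces. They form a Vapnik–Chervonenkis class, so their empirical frequencies converge uniformly, almost surely [16]. Thus (12) holds for the empirical law with an error $o(1)$ that is uniform in $\omega$. The same contradiction follows for all large $n$. ∎
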